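# Stochastic $k$-means can need doubly exponentially many iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang and Monteleoni gave an $O(1/t)$ convergence rate for online and mini-batch $k$-means, with a learning rate tuned to the dataset. We determine how long these algorithms can take without that tuning. We construct $n$ points in the plane, with $O(n)$-bit integer coordinates, on which batch $k$-means stops within $n$ iterations. From the same seeds and with any mini-batch size, stochastic $k$-means needs $2^{2^{\Omega(n)}}$ iterations in expectation to reach a stationary clustering. This holds for the standard count-based learning rate, and for the rate $c'/(t+t_o)$ with $t_o\ge(c'n)^2$ unless $c'$ is exponential in $n$. A matching upper bound shows that the worst case is $2^{2^{\Theta(n)}}$. On a second family of inputs, with probability $0.99$, the cost stays $\Omega(\sqrt n)$ times above its own limit for $2^{2^{\Omega(\sqrt n)}}$ iterations.

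## 1 Introduction

Online [3] and mini-batch [12] $k$-means replace each pass of Lloyd's algorithm (batch $k$-means) by an update computed from a random sample. Tang and Monteleoni [14] call both methods stochastic $k$-means and give an $O(1/t)$ rate of convergence to a local optimum. Their theorem uses the learning rate $c'/(t+t_o)$, where $c'$ must exceed a threshold determined by the narrowest basin of attraction in the dataset. In an extended version [15], they conjecture that the parameter-free rate used in practice also gives $O(1/t)$ convergence.

This leaves three questions. How large can the constant in such a bound be? Is a data-dependent $c'$ necessary? If batch $k$-means converges quickly from given seeds, must stochastic $k$-means do so too?

Our main contribution is a tight, doubly exponential bound that answers all three. The key idea is that, under small steps, a centroid stores a moving average of past cluster assignments. We use these averages to run a counter with $L$ levels, in which a level can finish only after the next level has run twice. The learning rates must then sum to $\Omega(2^L)$, which takes $\exp(\Omega(2^L))$ steps of size $1/t$. The first level also has a shortcut that only large steps can take, so batch $k$-means skips the count.

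**Notation.** A dataset $X$ is a multiset of $n$ points. Its distinct points are *sites*, and the *weight* $w_x$ of a site is its multiplicity. Copies of a site are always clustered together; otherwise, ties are broken arbitrarily. We write $C^t$ for the centroids after $t$ iterations, $A^t$ for the clustering they induce, and $\phi^t$ for their $k$-means cost.

As in [14], a clustering is *stationary* if every point is at least as close to the mean of its own cluster as to the mean of any other nonempty cluster. We let
$$T:=\min\{t: A^t\text{ is stationary}\}.$$
We identify $\mathbb R^2$ with $\mathbb C$ and write $\langle\cdot,\cdot\rangle$ for the real inner product. Asymptotic notation hides only absolute constants.

## 2 A framework for encoding a counter in a dataset

Fix integers $L$ and $W$, with $W$ a multiple of 4 and $W_0\le W\le L^2$. The absolute constant $W_0$ is a large multiple of 4, chosen after all other constants. Put
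$$\varepsilon=10^{-6},\quad \kappa=10^{-2},\quad \nu=10^{-8},\quad \delta=10^{-13},\quad (s_1,\dots,s_7)=(-\nu,\kappa,\nu,-\kappa,-\nu,\kappa,\nu).$$

**The levels.** Let $f(z)=2+2\varepsilon+i\varepsilon z$. For $1\le\ell\le L$, level $\ell$ consists of the images under the iterate $f^{\ell-1}$ of
$$a=0,\qquad p^\circ=q^\circ=1,\qquad b=2,\qquad x_j^\circ=f(i-s_j)=2+\varepsilon-i\varepsilon s_j\quad(1\le j\le7).$$
We mark these images with the subscript $\ell$ and put $a_{L+1}=f^L(0)$. The *coordinates of level $\ell$* are obtained by undoing $f^{\ell-1}$.

The points $b_\ell$ and $a_{\ell+1}$ are *anchors* of *scale* $\varepsilon^\ell$. Each anchor is a site of weight $W$ with its own centroid. The point $a_1=0$ is not a site.

The other sites of a level are *ports*. Each port $x$ is slightly displaced from its nominal position $x^\circ$, as specified in Appendix A.

| Port | Weight | Upper end | Lower end |
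|---|---|---|---|
| $p_\ell,\ q_\ell$ | $1$ | $a_\ell$ | $b_\ell$ |
| $x_{\ell,1},\dots,x_{\ell,7}$ | $10^4$ | $b_\ell$ | $a_{\ell+1}$ |

**The chain.** Let $\gamma=0.1+0.6i$ and $K=LW+2$. We add the collinear sites
$$g_0=-(2+0.4/W)\gamma,\qquad g_1=-\gamma,\qquad g_2=\gamma,\qquad g_j=4^jW\gamma\quad(3\le j\le K).$$
The sites $g_1,g_2$ have weight $W/2$, and the others have weight 1. The chain has centroids $e_1,\dots,e_K$. We regard $e_2$ as the centroid of $a_1$, with scale 1. In total, $k=2L+K$ and $LW\le n=O(LW)$.

**The seeds.** Centroid $e_j$ starts at $g_{j-1}$. The centroid of an anchor starts at the weighted mean of that anchor and the ports of which it is the lower end.

**Definition 1 (Regular clusterings).** A clustering is *regular* if each anchor belongs to its own centroid, each port belongs to the centroid of one of its ends, and each $g_j$ belongs to $e_j$ or $e_{j+1}$. A port $x$ is *on* ($\sigma_x=1$) if it belongs to its upper end, and *off* ($\sigma_x=0$) otherwise.

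Let $A^*$ be the regular clustering in which all ports are off, $e_1$ holds $g_0$, and $e_j$ holds $g_j$ for every $j\ge1$. Let $\phi^*$ be its cost.

For a vector $y$ with one entry in $[0,1]$ per port, put
$$U_\ell=y_{p_\ell}+y_{q_\ell},\qquad P_\ell=\sum_j y_{x_{\ell,j}},\qquad Q_\ell=\sum_j s_jy_{x_{\ell,j}}.$$
Also put $I_1=100$, $I_{\ell+1}=10^4Q_\ell$, $U_{L+1}=0$ and $J_{jj'}=2(1+s_js_{j'})\in[1.999,2.001]$.

**Definition 2 (Scores and thresholds).** The scores are
$$S_{p_\ell}=S_{q_\ell}=2U_\ell+I_\ell+P_\ell/100,$$
$$S_{x_{\ell,j}}=R_{\ell,j}+10^{-4}s_jU_{\ell+1},\qquad\text{where } R_{\ell,j}=100U_\ell+\sum_{j'}J_{jj'}\,y_{x_{\ell,j'}}.$$
The thresholds are $\theta_{p_\ell}=50$, $\theta_{q_\ell}=102.065$ and
$$\theta_{x_{\ell,j}}=100+\sum_{j'<j}J_{jj'}+\beta_j,\qquad 
\beta_j=\begin{cases}\tfrac14\cdot10^{-4}s_j & j=1,5,\\ \tfrac32\cdot10^{-4}s_j & j=3,7,\\ -1& j\text{ even.}\end{cases}$$
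There are two exceptions. In level $L$, every $\beta_j$ equals $-1$. In level 1, $\beta_7=-1$ and the sum for $j=5$ runs only over $j'\le2$.

A pair $(\sigma,y)$ *obeys the rule* at a port $x$ if
$$\sigma_x=1\ \Rightarrow\ S_x(y)\ge\theta_x-\delta,\qquad \sigma_x=0\ \Rightarrow\ S_x(y)\le\theta_x+\delta.$$

Informally, $I_\ell\approx100$ tells level $\ell$ to run, and $I_\ell\approx0$ resets it. In a run, the ports turn on in the order $p,x_1,\dots,x_7,q$. The even ports start, reset and restart the next level. The odd ports wait for that level to respond.

### 2.1 Stochastic $k$-means

We use Algorithm 1 of [14]. Iteration $t$ draws $m$ points of $X$ uniformly with replacement and assigns them according to $A^{t-1}$. If centroid $r$ receives $\hat n_r^t>0$ points with mean $\hat c_r^t$, it moves to
$$c_r^t=(1-\eta_r^t)c_r^{t-1}+\eta_r^t\hat c_r^t.$$
Otherwise it stays in place. We consider both kinds of learning rate discussed in [14].

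- A *flat rate* is a deterministic sequence $\eta_r^t=\eta^t>0$ with $\sum_t\eta^t=\infty$ and $\sum_t(\eta^t)^2\le1$.
- The *BBS rate* [3, 12] is $\eta_r^t=\hat n_r^t/\sum_{v\le t}\hat n_r^v$. Once updated, a centroid is then the mean of all the samples it has received.

## 3 Main result

Our examples are finite and satisfy the non-degeneracy assumption of [14].

**(A0)** In every stationary clustering, each point is strictly closer to its own mean than to any other.

**Theorem 1.** *After scaling, the dataset of Section 2 has $n=\Theta(LW)$ points with $O(n)$-bit integer coordinates and satisfies (A0). From the given seeds:*

*(a) Batch $k$-means reaches the stationary clustering $A^*$ within $n$ iterations.*

*(b) Run stochastic $k$-means with any $m\ge1$, using either the BBS rate or a flat rate with $\sum_t(\eta^t)^2\le1/(nW)$. There is an event $G$ on which $\phi^t\to\phi^*$, and on which some time $\tau<T$ satisfies*
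$$\phi^t\ge\frac W9\,\phi^*\qquad\text{for all }t\le\tau.$$
*For the flat rate,*
$$\Pr(G)\ge1-e^{-\Omega(L)}\qquad\text{and}\qquad\sum_{t\le\tau}\eta^t\ge 2^L/10.$$
*For the BBS rate,*
$$\Pr(G)\ge e^{-O(L/W)}-e^{-\Omega(L)}\qquad\text{and}\qquad\ln\tau\ge 2^L/10.$$

Our second result shows that the lower bound has the right order.

**Theorem 2.** *Let $X\subset\mathbb Z^d$ have $n$ points and diameter $D\ge1$, and take $k\le n$ seeds in its convex hull. With the BBS rate, $E[T]\le\exp(\mathrm{poly}(n,m,D))$. With $\eta^t=c'/(t+t_o)$, $c'\ge1$ and $t_o\ge(c')^2$, we have $E[T]\le t_o\exp(\mathrm{poly}(n,m,D))$.*

**The BBS rate.** Taking $W=W_0$ gives $L=\Theta(n)$ and $\Pr(G)\ge2^{-O(n)}$. So for $m\le n$, the worst-case value of $E[T]$ over planar inputs with $O(n)$-bit coordinates is
$$2^{2^{\Theta(n)}}.$$

Taking $W$ to be a large multiple of $L$ gives $\Pr(G)\ge0.99$. The cost then stays $\Omega(\sqrt n)$ times above its limit for $2^{2^{\Omega(\sqrt n)}}$ iterations. Hence a high-probability bound $\phi^t-\phi^*\le H\phi^0/t$ requires a doubly exponential $H$, because $\phi^0/\phi^*=2^{O(n)}$.

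Random seeding does not remove the lower bound on $E[T]$. For the BBS rate, the proof of (b) also allows each anchor's centroid to start on the anchor. All seeds are then distinct sites, and $k$-means++ chooses them with probability at least $(nD^2)^{-k}=2^{-O(n^2)}$.

**Algorithm parameters in the lower bound.** For $\eta^t=c'/(t+t_o)$, Theorem 1 applies whenever $t_o\ge(c'n)^2$. The convergence theorem in [15] requires an even larger $t_o$. With $W=W_0$, we obtain with probability $1-e^{-\Omega(n)}$ that
$$T\ge t_o\left(\exp\big(2^{\Omega(n)}/c'\big)-1\right).$$
Thus the large constant $c'$ in [14, 15] is necessary: every $c'=2^{o(n)}$ gives a doubly exponential running time. For every flat rate covered by Theorem 1, the running time is at least exponential.

**Scope.** The examples use $k=\Theta(n)$, and their constants are too large for experiments. We do not treat constant learning rates or centroid relocation. For the BBS rate, we leave open whether $\sqrt n$ can be replaced by $n$ in the probability-$0.99$ bound on the running time.

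### 3.1 Related work and proof outline

Batch $k$-means never needs more than $k^n$ iterations. Arthur and Vassilvitskii [1] proved a superpolynomial lower bound, and Vattani [16] improved it to $2^{\Omega(n)}$ in the plane. We take from Vattani the idea of geometrically scaled gadgets, each of which runs the next one twice. Manthey and van Rhijn [9] used this idea for the Hartigan–Wong method; see also [8]. These results concern updates that move centroids all the way to cluster means.

Our counter is a threshold network. Exponential transients in symmetric networks are due to Haken and Luby [6] and Goles and Martínez [5], and in continuous time to Šíma and Orponen [13]. The alternating coupling between our levels resembles Nesterov's Chebyshev–Rosenbrock function [7]. Measuring time by the sum of the learning rates is standard in stochastic approximation [2].

For stochastic $k$-means, Dasgupta, Mahajan and So [4] prove asymptotic convergence on distributions, without rates. Schwartzman [11] notes that the guarantee of [15] yields at best a quadratic running-time bound, and analyzes early stopping instead. For batch $k$-means, Pokojovy, Jobe and Lacoste-Julien [10] bound the smallest one-step improvement by $O(1/t)$. We know of no earlier doubly exponential lower bound for stochastic $k$-means.

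**The centroids store moving averages.** Let $\sigma(t)$ be the port states in $A^t$. Define $y(0)=0$ and
$$y(t)=(1-h_t)\,y(t-1)+h_t\,\sigma(t-1).\tag{1}$$
The steps $h_t$ and two warm-up times are as follows.

- For the flat rate, $h_t=\pi\eta^t$ with $\pi=1-(1-W/n)^m$, and $t_a=t_b=0$.
- For the BBS rate, $h_t=1/t$, $t_a=\lceil Ln/m\rceil$ and $t_b=Wt_a/4$.

We write $U_\ell(t)$ for $U_\ell(y(t))$, and similarly for other functions of $y$. Proposition 1 in Appendix B provides the event $G$. On it, every $A^t$ is regular. For $t\ge t_a$, the pair $(\sigma(t),y(t))$ obeys the rule at all ports other than $p_1,q_1$. The long chain keeps the first level switched off until the early noise has averaged out.

**The counter cannot be hurried.** A *pass of level $\ell$* is an interval $[t_1,t_2]$ such that $t_1\ge t_b$, $U_\ell(t_1)\le1/2$, and $t_2$ is the first time from $t_1$ onward at which $q_\ell$ is on. Let $\tau$ be the first time at which $q_1$ is on.

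**Lemma 1.** *On $G$, if $\tau<\infty$, then $[t_b,\tau]$ contains a pass of level 2. For $2\le\ell<L$, each pass of level $\ell$ contains two disjoint passes of level $\ell+1$. Each pass of level $L$ has $\sum_{t_1<t\le t_2}h_t\ge0.4$.*

**The counter cannot get stuck.** This follows from the next two lemmas.

**Lemma 2.** *The only regular stationary clustering is $A^*$.*

**Lemma 3.** *Take any dataset, any seeds in its convex hull, and either kind of rate. Almost surely, some stationary clustering occurs infinitely often, and $\phi^t$ converges to its cost.*

**Proof idea of Theorems 1 and 2.** Lemmas 2 and 3 force the algorithm to reach $A^*$. It cannot do so before $q_1$ turns on, and Lemma 1 shows how long that takes. For Theorem 2, integrality gives a minimum rate of descent at every non-stationary clustering.

## Appendix A: complete version of Section 2

**Positions of the ports.** Let $\alpha$ be an anchor or $a_1$, and let $\rho_\alpha$ be its scale. Define
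$$u_\alpha(y)=\sum_{x\text{ with upper end }\alpha}w_xy_x(x^\circ-\alpha)+\sum_{x\text{ with lower end }\alpha}w_x(1-y_x)(x^\circ-\alpha).$$
For a port $x$ with upper end $\alpha$ and lower end $\alpha'$, put $\rho=|\alpha-\alpha'|/2$ and
$$F_x(y)=\langle x^\circ-\alpha,u_\alpha(y)\rangle-\langle x^\circ-\alpha',u_{\alpha'}(y)\rangle.$$
We claim that
$$F_x(y)-F_x(0)=w_x\rho^2\big(S_x(y)-S_x(0)\big).\tag{2}$$

For $p_\ell$ and $q_\ell$, use the coordinates of level $\ell$. Up to additive constants,
$$\operatorname{Re}u_{a_\ell}=U_\ell+I_\ell,\qquad \operatorname{Re}u_{b_\ell}=U_\ell+P_\ell/100,$$
and $F_x$ is their sum.

For $x_{\ell,j}$, use the coordinates of level $\ell+1$, in which $b_\ell=2i$, $a_{\ell+1}=0$ and $x^\circ=i-s_j$. Up to additive constants,
$$u_{b_\ell}=-10^4(Q_\ell+iP_\ell+100iU_\ell),\qquad u_{a_{\ell+1}}=U_{\ell+1}+10^4(Q_\ell-iP_\ell).$$
So $F_x$ equals $10^4(2P_\ell+2s_jQ_\ell+100U_\ell)+s_jU_{\ell+1}$ plus a constant. This proves (2).

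We place the port at
$$x=x^\circ+\frac{\chi_x}{W}(\alpha'-\alpha),\qquad\text{where}\quad 4\rho^2\chi_x=F_x(0)+w_x\rho^2\big(\theta_x-S_x(0)\big).$$
By self-similarity, the numbers $\chi_x$ belong to a fixed finite set of rationals.

**Assumption (A0) and integrality.** Finally, move each site $x$ by $\omega_x\gamma$, where $0\le\omega_x\le\varepsilon^L/W^2$. The chain stays collinear, and the displacement is absorbed by the error terms below.

For disjoint nonempty sets of sites $B,B'$ and $x\in B$, consider
$$|x-\operatorname{mean}(B)|^2-|x-\operatorname{mean}(B')|^2.$$
This quadratic in the variables $\omega$ is nonzero, since $\omega_z^2$ has a negative coefficient for $z\in B'$. The product of all these quadratics has degree at most $2n3^n$. It is therefore nonzero somewhere on the uniform grid with $2n3^n+1$ values per variable. Such a choice of $\omega$ gives (A0).

Clearing denominators gives $O(n)$-bit integers. The algorithms commute with scaling, so we keep the unscaled coordinates.

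**Tracking.** Put $\zeta=\delta/10$. The centroid $c$ of $\alpha$ *tracks* $y$ if $|W(c-\alpha)-u_\alpha(y)|\le\zeta\rho_\alpha$.

**Lemma 4.** *Consider a regular clustering with port states $\sigma$.*

*(a) The cluster of an anchor $\alpha$ has mean $\alpha+u_\alpha(\sigma)/W+O(\rho_\alpha/W^2)$. The same holds for $a_1$ if $e_2$ holds both $g_1$ and $g_2$.*

*(b) Suppose the centroids at both ends of a port $x$ track $y$, and $x$ belongs to a nearest one of the two. Then $(\sigma,y)$ obeys the rule at $x$.*

*(c) Suppose the centroid of $b_1$ tracks $y$, $\operatorname{Re}e_2\le(1+\zeta)/W$, and $q_1$ is at least as close to $e_2$ as to that centroid. Then $U_1+P_1/100>1.06$.*

*Proof.* For (a), the cluster has weight $W+O(1)$. Each of its ports is within $O(\rho_\alpha)$ of $\alpha$ and within $O(\rho_\alpha/W)$ of its nominal position.

For (b), write the centroids as $c=\alpha+u/W$ and $c'=\alpha'+u'/W$. Since $x^\circ$ is equidistant from $\alpha$ and $\alpha'$,
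$$\tfrac W2\big(|x-c'|^2-|x-c|^2\big)=\langle x^\circ-\alpha,u\rangle-\langle x^\circ-\alpha',u'\rangle-4\rho^2\chi_x+O(\rho^2/W).\tag{3}$$
Both scales are at most $\rho$, and $|x^\circ-\alpha|\le1.01\rho$. By (2), the right side is within $\delta\rho^2$ of $w_x\rho^2(S_x(y)-\theta_x)$.

For (c), we have $|q_1-e_2|\ge|q_1-(1+\zeta)/W|-O(W^{-2})$. Applying (3) with $u=1+\zeta$ gives $1+U_1+100+P_1/100\ge102.065-\delta$. ∎

**Admissible centroids.** A set of centroids is *admissible* if:

- the centroids are distinct;
- the centroid of each anchor $\alpha$ is within $\rho_\alpha/10$ of it;
- $e_2\in\operatorname{conv}\{g_1,g_2,p_1,q_1\}$, and $e_j\in[g_{j-1},g_j]$ for $j\ne2$.

The seeds are admissible.

**Lemma 5.** *Admissible centroids induce a regular clustering. A batch or stochastic update preserves admissibility, provided it preserves the condition on the anchors' centroids.*

*Proof.* All anchors, and all ports except $p_1,q_1$, lie within $0.01$ of the point 2. The chain centroids are at distance at least $0.9$ from them. Each anchor is closest to its own centroid, since every other centroid is more than $\rho_\alpha$ away.

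Consider $p_\ell$ or $q_\ell$ in the coordinates of level $\ell$. The centroid of $b_\ell$ is within $1+0.2\varepsilon$ of it. Order the anchors as $b_1,a_2,b_2,\dots$. Centroids of anchors after $b_\ell$ have real part at least $2+1.8\varepsilon$, and those of anchors before $a_\ell$ are more than 2 away. For $\ell=1$, every $e_j$ with $j\ne2$ is at least $1.08$ away.

Consider $x_{\ell,j}$ in the coordinates of level $\ell+1$. The centroids of its ends are within $1.11$ of it, and all others are more than 2 away.

For $j\ge1$, we have $|e_j-g_j|\le|g_{j-1}-g_j|$, with equality only if $e_j=g_{j-1}$. For $j=2$ this uses $|1-g_2|<1.09<|g_1-g_2|$. Any centroid other than $e_j,e_{j+1}$ is at least $|g_{j-1}-g_j|$ from $g_j$, with equality only if it lies at $g_{j-1}$. To see this, project onto $\mathbb R\gamma$: the points 1 and 2 project to about $0.27\gamma$ and $0.54\gamma$. For $j\le2$, use also that the anchors' centroids are more than $1.9$ away. As the centroids are distinct, $g_j$ belongs to $e_j$ or $e_{j+1}$. The same argument gives $g_0$ to $e_1$.

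An update keeps each $e_j$ in its convex region. Two regions meet only at a site $g_j$, which is an extreme point of both. A centroid can arrive there only if it holds $g_j$. In that case the other centroid is not there and cannot arrive in the same update. So the centroids stay distinct. ∎

We will also use the following estimates, for bounded real $u$:
$$|u/W-g_1|^2=0.37+\frac{0.2u}{W}+O(W^{-2}),\qquad|g_0-g_1|^2=0.37+\frac{0.296}{W}+O(W^{-2}).\tag{4}$$

## Appendix B: proofs leading to Theorem 1

### B.1 Tracking the moving averages

**Proposition 1.** *There is an event $G$, with the probability stated in Theorem 1, on which:*

1. *Every $C^t$ is admissible.*
2. *For $t\ge t_a$, the centroid of every anchor tracks $y(t)$.*
3. *We have $e_2^t=g_1$ for $t\le t_b$.*
4. *If $e_2$ holds $g_1$ in $A^0,\dots,A^{t-1}$, then $e_2^t$ is within $\zeta/(2W)$ of the convex hull of $g_1$ and the means of its clusters in those clusterings.*

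*Proof.* Let $\zeta'>0$ be a sufficiently small absolute constant. We stop all martingales at the first irregular clustering. In each case we define $G$ and argue by induction on $t$. By Lemma 5, it is enough to bound the centroids at time $t$ assuming that $A^0,\dots,A^{t-1}$ are regular.

**Flat rate.** Consider the centroid $c^t$ of an anchor or of $a_1$, and measure lengths in units of its scale. Let its cluster in $A^{t-1}$ have weight $n_t$ and mean $\mu_t$. Put $\pi_t=1-(1-n_t/n)^m$ and $\lambda_t=\pi_t\eta^t$. Then
$$c^t=(1-\lambda_t)c^{t-1}+\lambda_t\mu_t+\xi_t,$$
where the $\xi_t$ are martingale differences of size $O(\eta^t)$. If the cluster is empty, both $\lambda_t$ and $\xi_t$ vanish.

Let $G$ be the event that all partial sums of the $\xi_t$ have size at most $\zeta'/W$, for all $2L+1$ such centroids. By Azuma's inequality, $G$ fails with probability $O(L)e^{-\Omega(n/W)}=e^{-\Omega(L)}$. Statement 3 is trivial, and Lemma 8 gives statement 4.

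For an anchor $\alpha$, put $\bar c^t=\alpha+u_\alpha(y(t))/W$ and $\bar\mu_t=\alpha+u_\alpha(\sigma(t-1))/W$. Since $u_\alpha$ is affine, (1) shows that $d^t=c^t-\bar c^t$ satisfies
$$d^t=(1-\lambda_t)d^{t-1}+\lambda_t\Big[(\mu_t-\bar\mu_t)+(1-\pi/\pi_t)(\bar\mu_t-\bar c^{t-1})\Big]+\xi_t.$$
We have $W\le n_t\le W+O(1)$, so concavity gives $1\le\pi_t/\pi\le n_t/W$. Together with Lemma 4(a), this shows that the bracket and $d^0$ are $O(W^{-2})$. Lemma 8 gives $|d^t|\le2\zeta'/W+O(W^{-2})$. This proves statement 2, and hence statement 1.

**BBS rate.** View the mini-batches as one stream of independent samples, and put $M=mt/n$. The event $G$ is the intersection of three events.

*The first event controls early samples.* The ports form $2L$ groups, namely $\{p_\ell,q_\ell\}$ and $\{x_{\ell,1},\dots,x_{\ell,7}\}$. Split the copies of each anchor into two equal halves, and give a different half to each adjacent group. We require that, in every prefix of the stream, each group is sampled at most $\varepsilon/50$ times as often as each half given to it.

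Restrict the stream to a group and one of its halves. The indicators of the group are then independent with mean $O(1/W)$. By the maximal inequality in Appendix D, their running average ever exceeds $\varepsilon/100$ with probability $O(1/W)$.

Different groups involve disjoint sets of data points, so their restricted streams are independent. The first event therefore has probability at least $(1-O(1/W))^{2L}=e^{-O(L/W)}$.

On this event, ports make up at most an $\varepsilon/50$ fraction of the samples received by an anchor's centroid. These ports lie within $2\rho_\alpha/\varepsilon$ of the anchor. This proves statement 1, using only that the seeds are admissible.

*The second event delays the start.* Let $T_K$ be the first iteration that samples $g_K$. For $j=K-1,\dots,3$, let $T_j$ be the first iteration after $T_{j+1}$ that samples $g_j$.

For $j\ge3$, centroid $e_j$ can leave its seed only by receiving $g_j$. It cannot receive $g_j$ while $e_{j+1}$ sits there, so it does not move before iteration $T_j$. While $e_2=g_1$, the ports $p_1,q_1$ are off. Hence $e_2^t=g_1$ for $t\le T_3$.

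Always $T_3\ge LW$. Moreover, $mT_3$ is at least a sum of $LW$ independent geometric variables of mean $n$. The second event is $mT_3\ge LWn/2$, which has probability $1-e^{-\Omega(LW)}$ by a Chernoff bound. On it,
$$T_3\ge\max\{LW,\ LWn/(2m)\}\ge t_b,$$
which proves statement 3.

*The third event controls later samples.* It has two parts.

- For each site $x$, centroid $r$ and $t\ge t_a$, the number of samples of $x$ received by $r$ up to iteration $t$ is within $\zeta'w_xM$ of $(mw_x/n)\,|\{v<t:x\in A_r^v\}|$.
- For $t\ge t_b$, sum the differences between each sample received by $e_2$ and the mean of its cluster at that time. This sum has size at most $\zeta'M$.

Taken one sample at a time, these are martingales with bounded increments. Their predictable variances are at most $w_xM$ and $O(WM)$, respectively. For fixed $t$, Freedman's inequality bounds the failure probabilities by $2e^{-\Omega(M)}$ and $4e^{-\Omega(M/W)}$.

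Now $M\ge L$ at $t_a$, $M\ge WL/4$ at $t_b$, and $M$ grows by at least $1/n$ per iteration. Since $n=O(L^3)$, the total failure probability is $e^{-\Omega(L)}$.

On this event, for $t\ge t_a$, an anchor's centroid has received $WM(1+O(\zeta'+1/W))$ samples. It has received an adjacent port $x$ a total of $w_xM(y_x(t)+O(\zeta'))$ times if it is the upper end. If it is the lower end, replace $y_x$ by $1-y_x$. The centroid is the mean of its samples, so
$$W(c^t-\alpha)=u_\alpha(y(t))+O\big((\zeta'+1/W)\rho_\alpha\big).$$
This proves statement 2.

For statement 4 we may assume $t>t_b$. Then $e_2$ has received at least $WM/3$ samples of $g_1$. It is therefore within $3\zeta'/W$ of an average of its past cluster means. ∎

**Lemma 6.** *On $G$:*

*(a) For $t\le\tau$, centroid $e_2$ holds $g_1$ in $A^t$, and $\operatorname{Re}e_2^t\le(1+\zeta)/W$.*

*(b) For $t\ge t_b$ and every $\ell$, we have $I_\ell(t)\le100.001$.*

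*Proof.* (a) Consider the convex set
$$\mathcal Z=\{z:\ \operatorname{Re}z\le(1+\zeta/2)/W,\ \ |z-g_1|^2\le0.37+0.21/W\}.$$
Suppose $e_2$ holds $g_1$ but not $q_1$. Its cluster mean is then within $O(1/W)$ of $g_1$, or within $O(W^{-2})$ of $0$ or $1/W$. By (4), the mean lies in $\mathcal Z$.

Assume the claim holds before time $t\le\tau$. Then $e_1^t=g_0$, and Proposition 1 puts $e_2^t$ within $\zeta/(2W)$ of $\mathcal Z$. By (4), $g_1$ is closer to $e_2^t$ than to $e_1^t$. This completes the induction.

(b) Within a level, the scores of $x_2,x_4,x_6$ differ by less than $0.01$, while their thresholds increase in steps of more than 3. So for $t\ge t_a$, the even ports that are on form an initial segment of this list. Hence $10^4Q_\ell(\sigma(t))\le10^4(\kappa+2\nu)=100.0002$.

Earlier states have $10^4Q_\ell\le201$. For $t\ge t_b$, their total weight in $y(t)$ is at most $4/W$. ∎

### B.2 The counter

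**Proof of Lemma 1.** The ports $p_1,q_1$ are off up to time $t_b$, so $[t_b,\tau]$ is a pass of level 1. Let $[t_1,t_2]$ be this pass or any pass of a level $\ell\ge2$. We drop the subscript $\ell$ from ports and from $R_{\ell,j}$.

*Step 1: the end of a pass.* Throughout the pass, $U_\ell\le1$. Put $H=U_\ell+P_\ell/100$. Then $H(t_1)\le0.57$ and $H(t_2)>1.06$. For $\ell\ge2$, the second inequality follows from the rule at $q$ and Lemma 6(b). For $\ell=1$, it follows from Lemmas 4(c) and 6(a).

The states $\sigma(t)$ with $t_1\le t<t_2$ have $H\le1.07$. By (1), the steps in the pass sum to at least $0.49/1.07>0.4$.

These states have $H\le1.06$ unless all of $x_1,\dots,x_7$ are on. So all seven are on at some time before $t_2$. Let $v_j\in[t_1,t_2)$ be the first time in the pass at which one of $x_j,\dots,x_7$ is on.

*Step 2: the ports turn on in order.* The vector $y(v_j)$ is a convex combination of $y(t_1)$ and states in which $q,x_j,\dots,x_7$ are off. Since $R_{j'}(t_1)\le65$, we get
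$$R_{j'}(v_j)\le100+\sum_{j''<j}J_{j'j''}\qquad\text{for every }j'.\tag{5}$$

Let $2\le\ell<L$. By (5), each $x_{j'}$ with $j'>j$ has a score at least $0.9$ below its threshold at time $v_j$. So $x_j$ is on at that time, and $v_1<\dots<v_7$. The rule at $x_j$ and (5) give
$$10^{-4}s_jU_{\ell+1}(v_j)\ge\beta_j-\delta.$$
Since $10^4\delta/\nu=0.1$, we conclude that
$$U_{\ell+1}(v_1),\ U_{\ell+1}(v_5)\le0.35,\qquad U_{\ell+1}(v_3),\ U_{\ell+1}(v_7)\ge1.4.$$
The average $U_{\ell+1}$ can rise above 1 only after $q_{\ell+1}$ has been on. Thus each of $[v_1,v_3)$ and $[v_5,v_7)$ contains a pass of level $\ell+1$.

*Step 3: small steps miss the shortcut.* Let $\ell=1$. As above, only $x_1$ among the seven ports is on at $v_1$. So $v_1<v_3$ and $U_2(v_1)\le0.35$. By (5), $x_3$ or $x_5$ is on at $v_3$. If $x_3$ is on, then $U_2(v_3)\ge1.4$ and we are done.

Suppose $x_5$ is on. The rule and (5) give
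$$U_2(v_3)\le0.35,\qquad R_5(v_3)\ge100+J_{51}+J_{52}-10^{-12}.\tag{6}$$
Write $y(v_3)=\lambda y(t_1)+(1-\lambda)\bar y$, where $\bar y$ is an average of the states in $[t_1,v_3)$. The second inequality in (6) forces $\lambda\le10^{-12}$ and $\bar y_{x_2}\ge1-10^{-12}$. Hence $I_2(v_3)\ge99$.

If $p_2$ is on throughout $[t_1,v_3)$, then $U_2(v_3)\ge1-\lambda$, contradicting (6). Otherwise, let $v$ be the last time in this interval at which $p_2$ is off. The rule gives $I_2(v)\le50+\delta$. All states in the interval have $I_2\le100$, and $h_{v+1}\le1/2$. So $I_2(v+1)\le76$.

Put $\lambda'=\prod_{v+1<t\le v_3}(1-h_t)$. Then $99\le76\lambda'+100(1-\lambda')$, so $\lambda'\le1/24$. Since $p_2$ is on throughout $[v+1,v_3)$, we get $U_2(v_3)\ge23/24$. This again contradicts (6). ∎

**Lemma 7.** *If $(\sigma,\sigma)$ obeys the rule at every port, then $U_1=2$.*

*Proof.* If $I_\ell=0$, the scores of $p_\ell,q_\ell$ are below 5, so $U_\ell=0$. We show by downward induction on $\ell$ that $I_\ell\ge99.999$ implies $U_\ell=2$.

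Under this hypothesis, $p_\ell$ is on. Suppose some $x_{\ell,j}$ is off, and take the least such $j$. Then
$$\delta\ge S_{x_{\ell,j}}-\theta_{x_{\ell,j}}\ge\sum_{j'>j}J_{jj'}\sigma_{x_{\ell,j'}}+10^{-4}s_jU_{\ell+1}-\beta_j.\tag{7}$$
So no later port is on, and $\beta_j\ne-1$. In particular, $j$ is odd, $\ell<L$, and $I_{\ell+1}=10^4(s_1+\dots+s_{j-1})$.

If $j\in\{1,5\}$, then $I_{\ell+1}=0$, so $U_{\ell+1}=0$. If $j\in\{3,7\}$, then $I_{\ell+1}=99.9999$, so $U_{\ell+1}=2$ by induction. In both cases, the right side of (7) is at least $10^{-4}\nu/4>\delta$, a contradiction.

Hence $P_\ell=7$ and $S_{q_\ell}\ge102.069$, so $q_\ell$ is on. ∎

**Proof of Lemma 2.** Take a regular stationary clustering. The chain has $K+1$ sites and $K$ centroids, so some $e_j$ holds both $g_{j-1}$ and $g_j$.

Suppose $j\ge3$. The mean of this cluster is at least $99|\gamma|$ from $g_{j-1}$ if $j=3$, and at least $1.4|g_{j-1}|$ from it if $j\ge4$. The mean of the cluster of $e_1$ lies in $[g_0,g_1]$ and is closer. This contradicts stationarity.

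Suppose $j=2$. By Lemma 4(a,b), applied to the cluster means, $(\sigma,\sigma)$ obeys the rule everywhere. By Lemma 7, the cluster of $e_2$ has mean $2/W+O(W^{-2})$. The cluster of $e_1$ is $\{g_0\}$, which by (4) is closer to $g_1$. This is again a contradiction.

So only $e_1$ holds two chain sites, and $e_j$ holds $g_j$ for every $j\ge1$. The mean of the cluster of $e_2$ is within $O(1/W)$ of $g_2$. Since $|g_2-1|>1.08$, the ports $p_1,q_1$ are off. Moreover,
$$U_\ell=0\ \Rightarrow\ S_{x_{\ell,j}}<15,\qquad P_\ell=0\ \Rightarrow\ S_{p_{\ell+1}}=S_{q_{\ell+1}}<5.\tag{8}$$
So all ports are off, and the clustering is $A^*$.

Conversely, the means of $A^*$ are admissible. By Lemmas 4 and 5 and the same estimates, they induce $A^*$. ∎

### B.3 Proof of Theorem 1

The claims about size and (A0) were proved in Section 2 and Appendix A.

**Part (a).** By Lemmas 4(a) and 5, the batch iterates are admissible. The anchors' centroids at time $t$ track $\sigma(t-1)$, where $\sigma(-1)=0$.

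First, $e_K$ moves to the mean of $g_{K-1}$ and $g_K$, and loses $g_{K-1}$ to $e_{K-1}$. This repeats down the chain, one centroid per iteration, until $e_2$ moves to the mean of $g_1$ and $g_2$. Until then, all ports are off by (8).

While $e_2$ holds both sites, the rule applies everywhere with $y=\sigma(t-1)$. By (4), $e_2$ keeps $g_1$ until after $q_1$ turns on. Substituting in Definition 2, we find that the ports of level 1 turn on one step after another, in the order
$$p,\qquad x_1,\qquad x_2,\qquad x_5,\qquad\{x_3,x_4\},\qquad x_6,\qquad x_7,\qquad q.$$
The shortcut is the fourth step. In the preceding state, $x_1$ and $x_2$ are on but $p_2,q_2$ are still off. So the score of $x_5$ exceeds its threshold by $10^{-4}\nu/4>\delta$. In the next three steps, the scores of the ports $x_j$ are within $0.01$ of $106$, $110$ and $112$. The thresholds of $x_3,x_4,x_6,x_7$ are within $0.01$ of $104$, $105$, $109$ and $111$.

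Once $q_1$ is on, $e_2$ moves to $2/W+O(W^{-2})$ and loses $g_1$ by (4). Then $e_1$ moves next to $g_1$ and $e_2$ moves next to $g_2$, so $p_1,q_1$ turn off permanently. By (8), one further group of ports becomes permanently off in each iteration. The algorithm reaches $A^*$ within $K+2L+O(1)\le n$ iterations.

**Part (b).** Remove from $G$ the null set on which Lemma 3 fails. On $G$, every $A^t$ is regular. Lemmas 2 and 3 give $\phi^t\to\phi^*$, $T<\infty$ and $A^T=A^*$. Lemma 6(a) then gives $\tau<T$.

For $t\le\tau$, the $K$ sites $g_1,\dots,g_K$ belong to $e_2,\dots,e_K$. So some $e_j$ with $j\ge2$ holds both $g_{j-1}$ and $g_j$. This costs at least $W/3$ if $j=2$, and at least $|g_j-g_{j-1}|^2/2\ge W$ otherwise.

Measuring each cluster of $A^*$ from its heaviest site gives
$$\phi^*\le0.38+1.01\sum_{\ell\ge1}\big(2\varepsilon^{2\ell-2}+7\cdot10^4\varepsilon^{2\ell}\big)\le3.$$
Hence $\phi^t\ge W\phi^*/9$ for $t\le\tau$.

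Finally, Lemma 1 gives $2^{L-2}$ disjoint passes of level $L$ in $[t_b,\tau]$. Therefore
$$\sum_{t_b<t\le\tau}h_t\ge0.4\cdot2^{L-2}=2^L/10.$$
For the flat rate, $h_t\le\eta^t$. For the BBS rate, the left side is at most $\ln\tau$. ∎

## Appendix C: proofs leading to Theorem 2

**Proof of Lemma 3.** Let $D$ be the diameter of the dataset. Put $\bar\eta_t=\eta^t$ for a flat rate and $\bar\eta_t=1/t$ for the BBS rate. Set $\eta_r^t=0$ when centroid $r$ receives no sample. In both cases,
$$\eta_r^t\ge\bar\eta_t\,\hat n_r^t/m,\qquad\sum_t\Big(\bar\eta_t^2+\sum_r(\eta_r^t)^2\Big)\le4km.\tag{9}$$
For the BBS rate, the second bound uses $\sum_t(\eta_r^t)^2\le m\sum_{j\ge1}j^{-2}$.

Let the nonempty clusters of $A^{t-1}$ have weights $n_r$ and means $\mu_r$. Put $d_r=c_r^{t-1}-\mu_r$ and $\Gamma_{t-1}=\sum_rn_r|d_r|^2$. Then $\phi^{t-1}$ is the cost of $A^{t-1}$ at its means, plus $\Gamma_{t-1}$.

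Evaluate $C^t$ on the clustering $A^{t-1}$ and use $(1-\eta)^2\le1-\eta$. This gives
$$\phi^t\le\phi^{t-1}-\sum_r\eta_r^tn_r|d_r|^2+\sum_r2n_r\eta_r^t(1-\eta_r^t)\langle d_r,\hat c_r^t-\mu_r\rangle+nD^2\sum_r(\eta_r^t)^2.$$

By (9), the first sum is at least $Y_t=\bar\eta_t\sum_r(\hat n_r^t/m)n_r|d_r|^2$. We have $0\le Y_t\le\bar\eta_tnD^2$, and given the past, $Y_t$ has mean at least $\bar\eta_t\Gamma_{t-1}/n$. Given the past and the counts $\hat n_r^t$, the second sum has mean zero and size at most $2nD^2\max_r\eta_r^t$.

Reveal each iteration in two stages, first the counts and then the samples. We obtain
$$\phi^t\le\phi^{t-1}-\frac{\bar\eta_t}{n}\Gamma_{t-1}+(Z_t-Z_{t-1})+nD^2\sum_r(\eta_r^t)^2,\tag{10}$$
where $Z$ is a martingale with $Z_0=0$. Its increments over the stages have predictable bounds whose squares sum to at most $16kmn^2D^4$.

Thus $Z_t$ is bounded in $L^2$ and converges almost surely. By (9), (10) and $\phi^t\ge0$, the costs $\phi^t$ converge and $\sum_t\bar\eta_t\Gamma_{t-1}<\infty$.

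Since $\sum_t\bar\eta_t=\infty$, there is a subsequence along which $\Gamma_t\to0$ and $A^t$ is a fixed clustering $A$. Along it, the centroids of nonempty clusters tend to their means. Passing to the limit in the nearest-centroid inequalities shows that $A$ is stationary. The limit of $\phi^t$ is its cost. ∎

**Proof of Theorem 2.** Suppose $A^{t-1}$ is not stationary. Then a point $x$ in some cluster $r$ is strictly closer to another mean $\mu_{r'}$. By integrality,
$$|x-\mu_r|^2-|x-\mu_{r'}|^2\ge(n_rn_{r'})^{-2}\ge n^{-4}.$$
So the two distances differ by at least $1/(2Dn^4)$. But $x$ is at least as close to $c_r^{t-1}$ as to $c_{r'}^{t-1}$. Hence $|d_r|+|d_{r'}|\ge1/(2Dn^4)$, and $\Gamma_{t-1}\ge1/(8D^2n^8)$.

Put $B_t=\sum_{v\le t}\bar\eta_v$. Summing (10) and using $\phi^0\le nD^2$, we see that $T\ge t$ implies
$$Z_t\ge\frac{B_t}{8D^2n^9}-5kmnD^2.$$
By Azuma's inequality, there is $\Lambda=\mathrm{poly}(n,m,D)$ such that
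$$\Pr(T\ge t)\le e^{-B_t^2/\Lambda}\le e^{-2B_t}\qquad\text{whenever }B_t\ge2\Lambda.$$

For the BBS rate, $B_t\ge\ln t$, so $E[T]\le e^{2\Lambda}+2$. For the stated flat rate, $B_t\ge\ln\big(t/(t_o+1)\big)$, so $E[T]\le(t_o+1)(e^{2\Lambda}+2)$. ∎

## Appendix D: technical lemmas

**Lemma 8.** *Let $z_t=(1-\lambda_t)z_{t-1}+\lambda_tv_t+\xi_t$ with $\lambda_t\in[0,1]$. If all partial sums of the $\xi_t$ have norm at most $B$, then $z_t$ is within $2B$ of $\operatorname{conv}\{z_0,v_1,\dots,v_t\}$.*

*Proof.* Put $\Xi_t=\xi_1+\dots+\xi_t$. Then
$$z_t-\Xi_t=(1-\lambda_t)(z_{t-1}-\Xi_{t-1})+\lambda_t(v_t-\Xi_{t-1}).$$
By induction, $z_t-\Xi_t$ is within $B$ of the convex hull. ∎

We also use three standard inequalities. In the first two, $Z$ is a real martingale with $Z_0=0$; in the plane, we apply them to each coordinate.

- **Azuma's inequality.** If the increments have predictable bounds whose squares sum to at most $V$, then $\Pr(\sup_t|Z_t|\ge z)\le2e^{-z^2/(2V)}$.
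- **Freedman's inequality.** If the increments are bounded by $B$ and the predictable variance up to time $t$ is at most $V$, then $\Pr(|Z_t|\ge z)\le2e^{-z^2/(2V+2Bz/3)}$.
- **Maximal inequality for averages.** The running averages of i.i.d. nonnegative variables with mean $\mu$ ever exceed $z$ with probability at most $\mu/z$. This is Doob's inequality for a reverse martingale.
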